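\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Testing several Gaussian or Gibbs hypotheses:\\
a universal approximation scheme and a barrier at three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choosing among several quantum states is a basic task in sensing and communication. With three or more hypotheses, the best measurement is known in general only as the solution of a semidefinite program of exponential or infinite size. In this paper, we study the problem when the logarithms of the states are available as Hamiltonians, as they are for Gaussian and Gibbs states. For any fixed number $m$ of hypotheses and fixed additive accuracy $\varepsilon$, we approximate the optimal success probability by a finite trace formula that is the same in every dimension. For $n$-mode Gaussian states it is a function of the mean vectors and covariance matrices, and it takes $O(n^3)$ operations to evaluate. For faithful states we also construct a receiver that comes within $\varepsilon$ of the optimum using only Hamiltonian couplings. Its cost is polynomial in a R\'enyi entropy of the ensemble and exponential in $\poly(m/\varepsilon)$. We then prove that, for general Hamiltonians, an exponential dependence on the accuracy is unavoidable. Three black-box Hamiltonians of norm at most one can require evolution time $\exp(\varepsilon^{-\Omega(1)})$, whereas time $\poly(1/\varepsilon)$ suffices for two. For three explicitly given 5-local Hamiltonians, a fully polynomial algorithm would break every injective one-way function. We apply the positive results to target ranging with quantum illumination.
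\end{abstract}

\maketitle

\textit{Introduction}---Many experiments end with a choice among competing explanations of the data. Classically, the best choice is easy to make once likelihoods can be evaluated: one computes the log-likelihood of each hypothesis and selects the largest posterior. The size of the sample space is no obstacle, and three hypotheses are hardly more difficult than two.

In the quantum setting one must first decide what to measure. For two hypotheses, the Helstrom measurement tests the sign of the difference of the weighted states \cite{Helstrom}. For three or more, Holevo \cite{Holevo} and Yuen, Kennedy, and Lax \cite{YKL} found the conditions for optimality, but no general solution of these conditions is known. They define a semidefinite program whose dimension is exponential for qubits and infinite for light.

Quantum illumination \cite{Lloyd08,Tan} shows why this matters. A transmitter sends many weak signal modes into a noisy region and keeps the idlers. Deciding whether a target is present is a test between two mixed Gaussian states, and deciding where it is requires a test among several \cite{Zhuang21}. Wilde, Tomamichel, Lloyd, and Berta \cite{WTLB} expressed the second-order asymptotics of binary Gaussian tests through mean vectors and covariance matrices. Their calculation rests on the fact that the logarithm of a Gaussian state is a quadratic Hamiltonian.

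That logarithm is the quantum counterpart of a log-likelihood, which suggests a broader question. Is access to it enough to evaluate the optimal test, and to carry it out, for a finite sample and more than two hypotheses?

In this paper, we show that the answer is yes for every fixed number of hypotheses and every fixed additive accuracy. Theorem~\ref{th:formula} gives a dimension-independent formula for the optimum, and Theorem~\ref{th:receiver} gives a receiver. Neither assumes independent copies, weak signals, or high temperature.

We also show that, for general Hamiltonians, the answer is no if the cost must be polynomial in the inverse accuracy. Theorem~\ref{th:hard} proves this for three hypotheses, unconditionally for black-box Hamiltonians and under a cryptographic assumption for local ones. In the hard instances, the Helstrom measurement of any two of the three states is easy.

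\textit{Related work}---For several hypotheses, the minimum error is known up to a factor of two from the pretty good measurement \cite{BK}. Its exponent was found by Li \cite{Li}, and Cheng and Liu \cite{CL} recently proved dimension-free bounds in terms of pairwise errors. These bounds do not approach the optimum to arbitrary accuracy. On the numerical side, a Krylov method computes the trace distance between a pure and a mixed Gaussian state \cite{MQ}, and the trace distance between two product states has a constant-factor approximation \cite{HMNW}.

Optimal receivers are known for pure coherent states \cite{Dolinar,SGD} and for binary quantum illumination in a weak-signal limit \cite{ZZS}. Quantum algorithms for pretty good measurements \cite{GLMQW} and for optimal measurements \cite{LW} have worst-case costs polynomial in the Hilbert-space dimension. When states are specified by preparation circuits, two hypotheses are already hard \cite{Watrous}, so that model does not display the difference between two and three found here.

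Our positive results combine the improvement step of Barnett and Croke \cite{BC}, which Tyson \cite{Tyson} turned into an iteration, with a sweep from large to small eigenvalues as in \cite{Li,CL}. We also use random shifting \cite{HM} and singular value transformation \cite{GSLW}. The lower bound borrows the idea of a clock from Feynman and Kitaev \cite{KSV} and the hybrid argument from \cite{BBBV,FG}. The link between erasing the input of a function and inverting it appears in \cite{KKVB,Aaronson}. To our knowledge, the encoding of a computation into an optimal three-outcome measurement is new.

\textit{Formalism}---Let $\rho_1,\ldots,\rho_m$ be states on a separable Hilbert space, with $m\geq2$ and priors $p_j$, and put $A_j\equiv p_j\rho_j$. Decision $k$ earns a reward $c_{kj}\in[0,1]$ when hypothesis $j$ is true. A measurement $\Lambda=(\Lambda_1,\ldots,\Lambda_m)$ has expected reward
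\begin{equation}
R(\Lambda)\equiv\sum_{k,j}c_{kj}\Tr\{A_j\Lambda_k\},\qquad
R^*\equiv\sup_\Lambda R(\Lambda).
\end{equation}
For $c_{kj}=\delta_{kj}$ this is the success probability. We call $\Lambda$ \emph{$\varepsilon$-optimal} if $R(\Lambda)\geq R^*-\varepsilon$, where $\varepsilon\in(0,1)$.

An ensemble of faithful states with positive priors can be written as
\begin{equation}\label{eq:gibbs}
A_j=e^{-H_j}/Z,\qquad Z=\sum_j\Tr\{e^{-H_j}\},
\end{equation}
with the priors absorbed into the Hamiltonians. A \emph{coupling} is a unitary $\exp(-i\hat t\otimes H_j)$, where $\hat t$ is an observable of an ancilla, and its \emph{duration} is $\|\hat t\|$. Controlled and reversed time evolutions are special cases. A \emph{receiver} interleaves couplings with arbitrary operations that do not depend on the $H_j$.

For Gaussian states we follow the conventions of \cite{WTLB}. The $2n$ quadratures obey $[\hat x_a,\hat x_b]=i\Omega_{ab}$. A state $\rho$ has a mean vector $\mu$ and a covariance matrix $V=\mathsf S\,[\operatorname{diag}(\nu_l)]^{\oplus2}\,\mathsf S^T$, with $\mathsf S$ symplectic and $\nu_l\geq1/2$. For $\operatorname{Re}z>0$ and $q_l\equiv(2\nu_l-1)/(2\nu_l+1)$, define
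\begin{align}
\zeta(z)&\equiv\prod_{l=1}^n\frac{(1-q_l)^z}{1-q_l^z},\label{eq:zeta}\\
V(z)&\equiv\mathsf S\left[\operatorname{diag}\frac{1+q_l^z}{2(1-q_l^z)}\right]^{\oplus2}\mathsf S^T,\label{eq:Vz}
\end{align}
where $0^z=0$.

\textit{A formula for the optimal reward}---Our first result replaces the semidefinite program by a fixed finite sum.

\begin{theorem}\label{th:formula}
Fix $m$, the rewards $c_{kj}$, and $\varepsilon$. There is a finite list of tuples $(\lambda;j_1,\ldots,j_r;z_1,\ldots,z_r)$, with $\lambda\in\mathbb C$, $\operatorname{Re}z_a=1/r$, and $\sum_az_a=1$, such that
\begin{equation}\label{eq:formula}
\Big|R^*-\sum_{\rm list}\lambda\,\Tr\{A_{j_1}^{z_1}\cdots A_{j_r}^{z_r}\}\Big|\leq\varepsilon
\end{equation}
for every ensemble on every separable Hilbert space. For $n$-mode Gaussian states,
\begin{equation}\label{eq:gauss}
\Tr\{\rho_{j_1}^{z_1}\cdots\rho_{j_r}^{z_r}\}
=\frac{\zeta_1\cdots\zeta_r}{\sqrt{\det\Sigma}}\,
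e^{-\gamma^T\Sigma^{-1}\gamma/2}.
\end{equation}
Here $\zeta_a$ and $V_a$ are \eqref{eq:zeta} and \eqref{eq:Vz} for $\rho_{j_a}$ at $z_a$, and for $1\leq a,b<r$ the blocks of $\Sigma$ and $\gamma$ are
\begin{equation*}
\Sigma_{ab}=\delta_{ab}V_a+V_r+\tfrac i2\operatorname{sgn}(b-a)\Omega,\quad
\gamma_a=\mu_{j_a}-\mu_{j_r}.
\end{equation*}
Given the symplectic decompositions, $R^*$ can therefore be computed to within $\varepsilon$ by $O(n^3)$ arithmetic operations and evaluations of elementary functions. The implied constant depends only on $m$, $c$, and $\varepsilon$.
\end{theorem}

The proof has two steps. First, suppose that all nonzero eigenvalues of the $A_j$ lie within a bounded ratio of one another. Any measurement that is far from optimal can be improved by placing a weak test in front of it. The number of improvements needed does not depend on the dimension, and each test can be chosen to be a polynomial in the $A_j$ (Appendix~\ref{app:single}).

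Second, a general ensemble can be cut into spectral bands of this kind, separated by randomly placed gaps. A band with large eigenvalues has small rank. Testing for it therefore barely disturbs the lower bands, even though the states do not commute, and the optimum nearly splits into a sum over bands (Appendix~\ref{app:bands}). Averaging over the position of the gaps leads to \eqref{eq:formula}. Appendix~\ref{app:formula} gives this calculation and specifies the square root in \eqref{eq:gauss}.

\textit{A near-optimal receiver}---The same construction can be run as a measurement.

\begin{theorem}\label{th:receiver}
Consider an ensemble of the form \eqref{eq:gibbs}. Let $S\geq1$ be a known upper bound on the R\'enyi entropy $2\ln\sum_j\Tr\{\sqrt{A_j}\}$, and suppose that $\ln Z$ is known to within $S$. There is an $\varepsilon$-optimal receiver with at most $CS$ couplings, of total duration at most $CS^3$, where
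\begin{equation}
C=\exp\!\left[O\!\left(m^2\varepsilon^{-2}\ln^2(m/\varepsilon)\right)\right].
\end{equation}
It acts on the system only through these couplings. If the $H_j$ are $O(1)$-local Hamiltonians of polynomial norm on $n$ qubits, it can be realized by a circuit of size $C\poly(n)$, with no further knowledge of $Z$.
\end{theorem}

Appendix~\ref{app:receiver} contains the proof. For faithful Gaussian states we take $H_j=-\ln A_j$, so that $Z=1$. A coupling then consists of a Gaussian unitary, an interaction of the ancilla with a weighted sum of photon numbers, and the inverse Gaussian unitary. By \eqref{eq:zeta} at $z=1/2$, we may take $S=\ln m+n\ln(4\nu_{\max}+2)$, where $\nu_{\max}$ is the largest symplectic eigenvalue. The number of couplings is thus linear in the number of modes and logarithmic in the thermal noise.

\textit{Three hypotheses}---One might hope to make $C$ polynomial in $1/\varepsilon$. For two Hamiltonians of norm at most one, singular value transformation does give an $\varepsilon$-optimal test of duration $\poly(1/\varepsilon)$ (see the end of Appendix~\ref{app:receiver}). One more hypothesis changes the answer.

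\begin{theorem}\label{th:hard}
Let $m=3$, let the reward be the success probability, and let the ensemble be \eqref{eq:gibbs}.

(a) There is a constant $c>0$ with the following property. For all sufficiently small $\varepsilon$, there is a set of triples of Hamiltonians of norm at most one, on a space of dimension at most $2^{1/\varepsilon}$, such that any receiver that is $\varepsilon$-optimal for all of them has total duration at least $\exp(\varepsilon^{-c})$.

(b) Suppose that a quantum algorithm, given descriptions of three 5-local Hamiltonians on $n$ qubits, performs an $\varepsilon$-optimal measurement in time polynomial in $n$, $1/\varepsilon$, and $\max_j\|H_j\|$. Then every injective polynomial-time function can be inverted in quantum polynomial time, with inverse-polynomial probability over a uniform input.
\end{theorem}

To see the mechanism, divide the Hilbert space into a chain of blocks and color them cyclically with the three outcomes. We choose the Hamiltonians so that the best measurement is close to a small rotation of the color measurement. The generator of that rotation has one matrix on each link of the chain. With three colors, every block has at most one neighbor of each other color. We can therefore impose a separate linear equation on each pair of consecutive links, which fails with two colors.

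These equations multiply the matrices alternately from the left and from the right. We show that suitably weighted approximate equations can also apply a gate to the column index controlled by the row index. The chain can then turn the identity into the matrix $\sum_y|y\rangle\langle g(y)|$ using only forward evaluations of $g$. Every nearly optimal measurement has a block correlated with this matrix, and so it can be used to invert $g$. Appendices~\ref{app:chain} and~\ref{app:hard} give the details.

\textit{Application to quantum illumination}---Suppose that a target lies in one of $m$ equally likely range bins \cite{Zhuang21}. The transmitter uses $M$ two-mode squeezed vacuum states with mean signal photon number $N_S>0$. The reflectivity is $\eta\in(0,1)$ and the background has $N_B>0$ photons per mode. Each copy yields an idler and $m$ return modes in a zero-mean Gaussian state $\rho_j$. Return $j$ and the idler have covariance matrix
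\begin{equation*}
\begin{bmatrix}a&\chi\\ \chi&b\end{bmatrix}\oplus
\begin{bmatrix}a&-\chi\\ -\chi&b\end{bmatrix},
\end{equation*}
where $a=\eta N_S+N_B+1/2$, $b=N_S+1/2$, and $\chi^2=\eta N_S(N_S+1)$. The other returns are thermal with $N_B$ photons.

By Theorem~\ref{th:formula}, the optimal probability of locating the target is within $\varepsilon$ of
\begin{equation}
\frac1m\sum_{\rm list}\lambda\left[\Tr\{\rho_{j_1}^{z_1}\cdots\rho_{j_r}^{z_r}\}\right]^M .
\end{equation}
One list serves for all $M$, $N_S$, $N_B$, and $\eta$. The formula thus covers the whole transition from guessing to reliable ranging, which error exponents do not describe. Other rewards give, for example, the minimum mean-square range error.

These states are faithful, with $\nu_{\max}\leq N_S+N_B+1/2$. For fixed $m$ and $\varepsilon$, Theorem~\ref{th:receiver} gives an $\varepsilon$-optimal collective receiver with $O(M\ln(2+N_S+N_B))$ couplings.

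\textit{Discussion}---For a fixed number of hypotheses and a fixed additive accuracy, we have shown how to evaluate and nearly attain the optimum of a Gaussian decision problem at a cost polynomial in the number of modes. The receiver also works for local Gibbs states of polynomial norm. In the black-box model, the worst-case dependence on the accuracy for three hypotheses is $\exp(\varepsilon^{-\Theta(1)})$, so the general scheme has the right form.

The constants are far too large for direct use, and the additive guarantees do not resolve exponentially small errors. The hard instances are not Gaussian. It remains open whether three Gaussian states admit a receiver of cost $\poly(n,1/\varepsilon)$, and whether the dependence on $m$ can be made polynomial at fixed $\varepsilon$.

\begin{thebibliography}{99}
\bibitem{Helstrom} C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).
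\bibitem{Holevo} A.~S. Holevo, Statistical decision theory for quantum systems, J. Multivariate Anal. \textbf{3}, 337 (1973).
\bibitem{YKL} H.~P. Yuen, R.~S. Kennedy, and M.~Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inf. Theory \textbf{21}, 125 (1975).
\bibitem{Lloyd08} S.~Lloyd, Enhanced sensitivity of photodetection via quantum illumination, Science \textbf{321}, 1463 (2008).
\bibitem{Tan} S.-H. Tan \emph{et al.}, Quantum illumination with Gaussian states, Phys. Rev. Lett. \textbf{101}, 253601 (2008).
\bibitem{Zhuang21} Q.~Zhuang, Quantum ranging with Gaussian entanglement, Phys. Rev. Lett. \textbf{126}, 240501 (2021).
\bibitem{WTLB} M.~M. Wilde, M.~Tomamichel, S.~Lloyd, and M.~Berta, Gaussian hypothesis testing and quantum illumination, Phys. Rev. Lett. \textbf{119}, 120501 (2017).
\bibitem{BK} H.~Barnum and E.~Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. \textbf{43}, 2097 (2002).
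\bibitem{Li} K.~Li, Discriminating quantum states: The multiple Chernoff distance, Ann. Statist. \textbf{44}, 1661 (2016).
\bibitem{CL} H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
\bibitem{MQ} J.~Mart\'inez-Cifuentes and N.~Quesada, Calculating trace distances of bosonic states in Krylov subspace, arXiv:2603.05499.
\bibitem{HMNW} K.~He, D.~Myrisiotis, J.~Nie, and Z.~Wan, Approximating the trace distance between product quantum states, arXiv:2608.01841.
\bibitem{Dolinar} S.~J. Dolinar, An optimum receiver for the binary coherent state quantum channel, MIT RLE Quarterly Progress Report \textbf{111}, 115 (1973).
\bibitem{SGD} M.~P. da~Silva, S.~Guha, and Z.~Dutton, Achieving minimum-error discrimination of an arbitrary set of laser-light pulses, Phys. Rev. A \textbf{87}, 052320 (2013).
\bibitem{ZZS} Q.~Zhuang, Z.~Zhang, and J.~H. Shapiro, Optimum mixed-state discrimination for noisy entanglement-enhanced sensing, Phys. Rev. Lett. \textbf{118}, 040801 (2017).
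\bibitem{GLMQW} A.~Gily\'en, S.~Lloyd, I.~Marvian, Y.~Quek, and M.~M. Wilde, Quantum algorithm for Petz recovery channels and pretty good measurements, Phys. Rev. Lett. \textbf{128}, 220502 (2022).
\bibitem{LW} N.~Liu and M.~M. Wilde, Fermi--Dirac thermal measurements: A framework for quantum hypothesis testing and semidefinite optimization, arXiv:2603.04061.
\bibitem{Watrous} J.~Watrous, Limits on the power of quantum statistical zero-knowledge, in \emph{Proc. FOCS} (2002).
\bibitem{BC} S.~M. Barnett and S.~Croke, On the conditions for discrimination between quantum states with minimum error, J. Phys. A \textbf{42}, 062001 (2009).
\bibitem{Tyson} J.~Tyson, Estimates of non-optimality of quantum measurements and a simple iterative method for computing optimal measurements, arXiv:0902.0395.
\bibitem{HM} D.~S. Hochbaum and W.~Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM \textbf{32}, 130 (1985).
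\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, Quantum singular value transformation and beyond, in \emph{Proc. STOC} (2019), arXiv:1806.01838.
\bibitem{KSV} A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi, \emph{Classical and Quantum Computation} (AMS, 2002).
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{FG} E.~Farhi and S.~Gutmann, Analog analogue of a digital quantum computation, Phys. Rev. A \textbf{57}, 2403 (1998).
\bibitem{KKVB} E.~Kashefi, A.~Kent, V.~Vedral, and K.~Banaszek, Comparison of quantum oracles, Phys. Rev. A \textbf{65}, 050304 (2002).
\bibitem{Aaronson} S.~Aaronson, The complexity of quantum states and transformations: From quantum money to black holes, arXiv:1607.05256.
\bibitem{Lloyd96} S.~Lloyd, Universal quantum simulators, Science \textbf{273}, 1073 (1996).
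\end{thebibliography}

\appendix\onecolumngrid

\section{Near-optimal measurement at a single scale}\label{app:single}

A \emph{block encoding} of a contraction $X$ is a unitary $U$ on an ancilla and the system with $\langle0|U|0\rangle=X$. We use two facts from \cite{GSLW}.
\begin{itemize}
\item Products, and linear combinations whose coefficients have total modulus at most one, can be block encoded with one controlled use of each constituent.
\item Let $X$ be Hermitian, and let $q$ be a real polynomial of degree $N$, either even or odd, with $|q|\leq1$ on $[-1,1]$. Then $q(X)$ can be block encoded with $O(N)$ uses of $U$ and $U^\dagger$.
\end{itemize}
All other gates in these constructions act on ancillas. The second fact is proved separately for each eigenvector of $X$, so it applies to finite-rank operators in infinite dimension.

\begin{lemma}\label{lem:single}
Fix $m\geq2$, $K\geq1$, and $0<\delta<1/2$, and let $T=\lceil m^2\delta^{-1}\ln(1/\delta)\rceil$. There is a finitely supported distribution over $m$-tuples $(\Lambda_1,\ldots,\Lambda_m)$ of polynomials in noncommuting variables $b_1,\ldots,b_m$ with the following property. Whenever
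\begin{equation}
0\leq b_k\leq a\leq I,\qquad \Tr\{a\}\leq w,\qquad \rank a\leq Kw,
\end{equation}
the $\Lambda_k$ form a measurement, and
\begin{equation}
\mathbb E\sum_k\Tr\{b_k\Lambda_k\}\geq\sup_{\Lambda'}\sum_k\Tr\{b_k\Lambda'_k\}-2\delta w.
\end{equation}
The measurement can be performed with $(mK/\delta)^{O(T)}$ uses of block encodings of the $b_k$ and ancilla operations.
\end{lemma}

\begin{proof}
For a measurement $\Lambda$ made of polynomials in the $b_k$, let $G$ be its gap to the optimum, so that $0\leq G\leq w$. Define
\begin{equation}
Y\equiv\tfrac12\sum_j(b_j\Lambda_j+\Lambda_jb_j),\qquad D_k\equiv b_k-Y.
\end{equation}
Any measurement $\Lambda'$ has value $\Tr\{Y\}+\sum_k\Tr\{D_k\Lambda'_k\}$, and $\Tr\{Y\}$ is the value of $\Lambda$. Hence
\begin{equation}\label{eq:cert}
G\leq\sum_k\Tr\{(D_k)_+\}.
\end{equation}
Each $D_k$ has norm at most $m+1$ and is supported on the range of $a$.

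For odd $N$, let $f(x)$ be the probability that a sum of $N$ independent signs of mean $x$ is positive. This is a polynomial with $0\leq f\leq1$ on $[-1,1]$, and $2f-1$ is odd. Hoeffding's inequality gives
\begin{equation}\label{eq:maj}
xf(x)\geq x_+-|x|e^{-Nx^2/2}\geq x_+-N^{-1/2}.
\end{equation}
Put $\eta=\delta/m$ and take the least odd $N$ with $(m+1)KN^{-1/2}\leq\eta/2$. Then $F\equiv f(D_k/(m+1))$ satisfies $\Tr\{FD_k\}\geq\Tr\{(D_k)_+\}-\eta w/2$.

Choose $k$ uniformly at random and update
\begin{equation}\label{eq:update}
\Lambda_j\longmapsto(I-\eta F)\Lambda_j(I-\eta F)+\delta_{jk}\left[I-(I-\eta F)^2\right].
\end{equation}
The result is again a polynomial measurement. Its value increases by
\begin{equation}
2\eta\Tr\{FD_k\}+\eta^2\sum_j\Tr\{b_jF\Lambda_jF\}-\eta^2\Tr\{b_kF^2\}
\geq2\eta\Tr\{(D_k)_+\}-2\eta^2w.
\end{equation}
By \eqref{eq:cert}, the expected new gap is at most $(1-2\eta/m)G+2\eta^2w$. Starting from $(I,0,\ldots,0)$, the expected gap after $T$ steps is at most $(e^{-2\eta T/m}+m\eta)w\leq2\delta w$.

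It remains to count operations. Suppose that a circuit of cost $q$ performs $\Lambda$. Running it, flagging the outcomes other than $j$, and reversing it block encodes $\Lambda_j$. Thus $D_k/(m+1)$ has a block encoding of cost $O(m(q+1))$, and
\begin{equation}
I-\eta F=(1-\eta/2)I-(\eta/2)(2F-I)
\end{equation}
has one of cost $O(mN(q+1))$. To perform \eqref{eq:update}, apply this last unitary. If its ancilla is in $|0\rangle$, perform $\Lambda$, and otherwise output $k$. After $T$ steps the cost is $[O(mN)]^T$.
\end{proof}

\section{Separating the scales}\label{app:bands}

Set
\begin{equation}
\delta=\varepsilon/12,\qquad \ell=\ln(m/\delta^2),\qquad L=(\ell+2)/\delta.
\end{equation}
Fix a $C^2$ function $\vartheta:\mathbb R\to[0,1]$ that vanishes outside $[\ell-L,0]$ and equals one on $[\ell-L+1,-1]$, with first and second derivatives bounded by an absolute constant. Write
\begin{equation}\label{eq:phi}
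\phi(u)\equiv e^u\vartheta(u)=\int\hat\phi(t)e^{itu}\,dt,\qquad \alpha\equiv\int|\hat\phi(t)|\,dt.
\end{equation}
Then $|\hat\phi(t)|=O(1/(1+t^2))$ and $e^{-1}\leq\max\phi\leq\alpha=O(1)$, with absolute constants.

Choose $u$ uniformly in $[0,L)$. For $x\in\mathbb Z$ define
\begin{equation}
s_x\equiv e^{u-xL},\qquad A_j^x\equiv A_j\,\vartheta(\ln(A_j/s_x)),\qquad \omega_x\equiv\sum_jA_j^x .
\end{equation}
Such functions of $A_j$ are taken to vanish on its kernel. Let $w_x$ be the sum of all eigenvalues of $A_1,\ldots,A_m$ in the band $[s_xe^{\ell-L},s_x]$. The bands are disjoint, so that $\sum_xw_x\leq1$ and $\sum_xA_j^x\leq A_j$. Moreover,
\begin{equation}\label{eq:band}
\Tr\{\omega_x\}\leq w_x,\qquad \|\omega_x\|\leq ms_x,\qquad \rank\omega_x\leq e^{L-\ell}w_x/s_x .
\end{equation}

Put $a_j^x\equiv A_j^x/(\alpha ms_x)=\phi(\ln(A_j/s_x))/(\alpha m)$ and $a^x\equiv\sum_ja_j^x\leq I$. Apply Lemma~\ref{lem:single} with
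\begin{equation}
a=a^x,\qquad b_k=\sum_jc_{kj}a_j^x,\qquad w=\frac{w_x}{\alpha ms_x},\qquad K=\alpha me^L .
\end{equation}
Call the resulting measurement $\Lambda^x$, and define
\begin{equation}
R_x\equiv\sum_{k,j}c_{kj}\Tr\{A_j^x\Lambda_k^x\},\qquad \widetilde R\equiv\mathbb E\sum_xR_x,
\end{equation}
where the expectation is over $u$ and the choices in the lemma.

We combine these measurements in a \emph{sweep}. Let $C_x\equiv(I-(a^x)^2)^{N'}$ with $N'=\lceil K^2/\delta^4\rceil$. The operator $2C_x-I$ is an even polynomial in $a^x$, bounded by one on $[-1,1]$, and so it has a block encoding. A Hadamard test on this block encoding, followed by a measurement of its ancilla, has $C_x$ and $I-C_x$ among its Kraus operators. Visit the bands in order of increasing $x$, beginning at or before the first nonempty one. On outcome $C_x$, continue. On outcome $I-C_x$, stop and perform $\Lambda^x$. In all other cases give an arbitrary answer.

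\begin{lemma}\label{lem:bands}
We have $R^*\leq\widetilde R+3\delta$, and the sweep has expected reward at least $\widetilde R-6\delta$. In particular, $|R^*-\widetilde R|\leq6\delta$ and the sweep is $9\delta$-optimal.
\end{lemma}

\begin{proof}
For any $s>0$, the average over $u$ of $\sum_x\vartheta(\ln(s/s_x))$ is $L^{-1}\int\vartheta\geq1-\delta$. The remainders $A_j-\sum_xA_j^x$ therefore have expected total trace at most $\delta$. Split the reward of an arbitrary measurement into contributions from the bands and from the remainders. By Lemma~\ref{lem:single}, band $x$ contributes at most $\mathbb E[R_x\mid u]+2\delta w_x$. This proves the first claim.

The Kraus operator for stopping at $x$ is $K_x=(I-C_x)C_{x-1}C_{x-2}\cdots$, where all but finitely many factors equal $I$. Since the factors are contractions, telescoping gives
\begin{equation}
e_x\equiv\|(K_x-I)\omega_x^{1/2}\|_2\leq\|C_x\omega_x^{1/2}\|_2+\sum_{y<x}\|(I-C_y)\omega_x^{1/2}\|_2 .
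\end{equation}
For the first term we use $\xi(1-\xi^2)^{2N'}\leq1/\sqrt{N'}$ on $[0,1]$. For the others we use that $I-C_y$ is a contraction supported on the range of $\omega_y$. Together with \eqref{eq:band}, these give
\begin{align}
\|C_x\omega_x^{1/2}\|_2^2&\leq\alpha ms_x\rank(\omega_x)/\sqrt{N'}\leq\delta^2w_x,\\
\|(I-C_y)\omega_x^{1/2}\|_2^2&\leq\|\omega_x\|\rank\omega_y\leq\delta^2e^{-(x-y-1)L}w_y .
\end{align}
Since $\sum_x\sqrt{w_xw_{x-i}}\leq1$ for every $i$ and $\sum_{i\geq0}e^{-iL/2}\leq2$, we obtain $\sum_xe_x\sqrt{w_x}\leq3\delta$.

For $A\geq0$ we have $\|K_xAK_x^\dagger-A\|_1\leq2\|(K_x-I)A^{1/2}\|_2\|A^{1/2}\|_2$. By the Cauchy--Schwarz inequality, $\sum_j\|K_xA_j^xK_x^\dagger-A_j^x\|_1\leq2e_x\sqrt{w_x}$. Because $A_j\geq A_j^x$ and $0\leq\sum_kc_{kj}\Lambda_k^x\leq I$, the reward earned by stopping at $x$ is at least
\begin{equation}\label{eq:stop}
\sum_{k,j}c_{kj}\Tr\{K_xA_j^xK_x^\dagger\Lambda_k^x\}\geq R_x-2e_x\sqrt{w_x}.
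\end{equation}
Summing over $x$ proves the second claim.
\end{proof}

\section{The trace formula}\label{app:formula}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
Let $p$ be the polynomial $\mathbb E\sum_kb_k\Lambda_k$ from Lemma~\ref{lem:single}, after the substitution $b_k=\sum_jc_{kj}a_j$. It has no constant term and depends only on $m$, $c$, and $\varepsilon$. The average over $u$ and the sum over $x$ combine into one integral:
\begin{equation}
\widetilde R=\frac{\alpha m}{L}\int_{\mathbb R}e^u\Tr\left\{p\!\left(\frac{\phi(\ln A_1-u)}{\alpha m},\ldots,\frac{\phi(\ln A_m-u)}{\alpha m}\right)\right\}du .
\end{equation}
Thus $\widetilde R$ is a fixed finite combination of integrals $\int F(u)\,du$, where
\begin{equation}
F(u)\equiv e^u\Tr\{\phi(\ln A_{j_1}-u)\cdots\phi(\ln A_{j_r}-u)\},\qquad r\geq1 .
\end{equation}
The function $F$ is integrable, because $|F(u)|\leq e^u\Tr\{\phi(\ln A_{j_1}-u)\}$ and the right side has integral at most $L$.

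Write $e^{-u/r}\phi(u)=\int g(t)e^{itu}dt$, where $g$ is continuous and $g(t)=O(1/(1+t^2))$. Then
\begin{equation}
F(u)=\int_{\mathbb R^r}e^{-iu\sum_at_a}\,\Theta(t)\prod_ag(t_a)\,dt,\qquad
\Theta(t)\equiv\Tr\{A_{j_1}^{1/r+it_1}\cdots A_{j_r}^{1/r+it_r}\}.
\end{equation}
H\"older's inequality gives $|\Theta|\leq1$. Hence $F$ is the Fourier transform of a continuous integrable function of $\sum_at_a$. Fourier inversion at zero yields
\begin{equation}\label{eq:hyper}
\int F(u)\,du=2\pi\int_{\mathbb R^{r-1}}\Theta(t)\prod_{a=1}^rg(t_a)\,dt_1\cdots dt_{r-1},\qquad t_r=-\sum_{a<r}t_a .
\end{equation}

On the domain $\operatorname{Re}z_a>0$, $\sum_az_a=1$, the function $\Tr\{A_{j_1}^{z_1}\cdots A_{j_r}^{z_r}\}$ is bounded by one, again by H\"older's inequality. It is analytic there, as a bounded pointwise limit of its finite-rank truncations. Cauchy's estimate shows that each partial derivative of $\Theta$ in \eqref{eq:hyper} has modulus at most $r$, for every ensemble.

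We can therefore restrict \eqref{eq:hyper} to a large box, divide the box into small cells, and replace $\Theta$ on each cell by its value at the center. The box and the cells can be chosen independently of the ensemble so that the total error in $\widetilde R$ is at most $\delta$. With Lemma~\ref{lem:bands}, this proves \eqref{eq:formula}.

For Gaussian states, let $\mathcal D(\xi)=\exp(i\xi^T\hat x)$. A Gaussian unitary reduces $\rho$ to a product of thermal states $(1-q_l)q_l^{\hat n_l}$. Analytic continuation of their characteristic functions in $q_l$ gives
\begin{equation}
\Tr\{\rho^z\mathcal D(\xi)\}=\zeta(z)\exp\!\left(i\xi^T\mu-\tfrac12\xi^TV(z)\xi\right).
\end{equation}
The real part of $V(z)$ is positive definite because $|q_l^z|<1$. Expand the first $r-1$ factors in \eqref{eq:gauss} as $X=(2\pi)^{-n}\int\Tr\{X\mathcal D(\xi)\}\mathcal D(-\xi)\,d\xi$, and use $\mathcal D(\xi)\mathcal D(\xi')=e^{-i\xi^T\Omega\xi'/2}\mathcal D(\xi+\xi')$. The trace becomes
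\begin{equation}
\frac{\zeta_1\cdots\zeta_r}{(2\pi)^{n(r-1)}}\int_{\mathbb R^{2n(r-1)}}\exp\!\left(i\gamma^T\xi-\tfrac12\xi^T\Sigma\xi\right)d\xi .
\end{equation}
The matrix $\Sigma$ is complex symmetric with positive-definite real part. Integrating one variable at a time gives \eqref{eq:gauss}, with $\sqrt{\det\Sigma}$ equal to the product of the principal square roots of the pivots in Gaussian elimination. This takes $O(n^3r^3)$ operations.
\end{proof}

\section{Realizing the sweep with couplings}\label{app:receiver}

\begin{proof}[Proof of Theorem~\ref{th:receiver}]
The receiver chooses the numbers $\ln(Zs_x)$ as a grid of spacing $L$ with a uniform random offset. This gives the distribution used in Appendix~\ref{app:bands}, whatever the value of $Z$. The $A_j$ have no eigenvalues above one. Their eigenvalues below $\delta^2e^{-S}$ sum to at most $\delta e^{-S/2}\sum_j\Tr\{\sqrt{A_j}\}\leq\delta$. Since $\ln Z$ is known to within $S$, a known range of $O(S)$ bands covers everything in between. By \eqref{eq:stop} and $R_x\leq w_x$, the sweep restricted to this range is $10\delta$-optimal.

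The sweep needs only block encodings of $\phi(\ln(A_j/s_x))/\alpha$. Take a pointer with position $\hat t$, and unit vectors $\psi,\psi'$ with $|\psi|=|\psi'|$ and $\overline{\psi'}\psi=\hat\phi/\alpha$. By \eqref{eq:phi},
\begin{equation}\label{eq:pointer}
\langle\psi'|\exp\!\left[-i\hat t\otimes(H_j+\ln(Zs_x))\right]|\psi\rangle=\phi(\ln(A_j/s_x))/\alpha .
\end{equation}
One coupling and some ancilla operations thus give an exact block encoding. We have $\ln K=O(\delta^{-1}\ln(m/\delta))$, so Lemma~\ref{lem:single} shows that the sweep uses $q\leq CS$ couplings.

To bound the duration, truncate $\psi$ and $\psi'$ to $|t|\leq\tau$ and normalize them. This changes the vectors by $O(\tau^{-1/2})$. The unitaries preparing the truncated vectors can be chosen to preserve $L^2[-\tau,\tau]$, and they are within $O(\tau^{-1/2})$ of unitaries preparing the exact ones. The whole circuit changes by $O(q\tau^{-1/2})$, so $\tau=O(q^2/\delta^2)$ costs at most $\delta$ in reward. The total duration is $q\tau$, which has the stated form after enlarging $C$.

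For local Hamiltonians of polynomial norm, both the entropy and $|\ln Z|$ are at most $\ln m+\poly(n)$. Round $\hat t$ in \eqref{eq:pointer} to a grid of spacing $h$. Each coupling changes by at most $h\|H_j+\ln(Zs_x)\|$, so a grid with $\poly(n,q,1/\delta)$ points suffices. The pointer then needs only two dimensions per grid cell, spanned by the restrictions of $\psi$ and $\psi'$. Its states can be prepared directly, and the couplings can be simulated as in \cite{Lloyd96}, with $\poly(n,q,1/\delta)$ gates and a further loss of $\delta$. The total loss is at most $12\delta=\varepsilon$.
\end{proof}

For comparison with Theorem~\ref{th:hard}, consider two hypotheses in dimension $d$ with $\|H_j\|\leq1$. Replace $\phi$ in \eqref{eq:pointer} by a fixed compactly supported $C^2$ function equal to $e^u$ on $[-1,1]$, and omit the shift. This block encodes a constant multiple $D$ of $e^{-H_1}-e^{-H_2}$. A Hadamard test on the block encoding of $2f(D)-I$ performs the measurement $(f(D),I-f(D))$. By \eqref{eq:maj} and $Z\geq2d/e$, it is $O(N^{-1/2})$-optimal. Duration $\poly(1/\varepsilon)$ is therefore enough.

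\section{Encoding a computation in a three-outcome measurement}\label{app:chain}

Fix a dimension $d$. For matrices of any shape, write
\begin{equation}
|X|_p\equiv(d^{-1}\Tr\{|X|^p\})^{1/p},\qquad \langle X,Y\rangle\equiv d^{-1}\operatorname{Re}\Tr\{X^\dagger Y\}.
\end{equation}
A \emph{gate} is a map on $d\times d$ matrices of the form
\begin{equation}
\Phi(N)=(I-P)N+PN\sigma,
\end{equation}
where $P$ is a projector and $\sigma$ is a Hermitian unitary. Gates preserve $\langle\cdot,\cdot\rangle$. Given gates $\Phi_1,\ldots,\Phi_T$, set $W_0=I$ and $W_i=\Phi_i(W_{i-1})$, so that $|W_i|_2=1$. We label the three outcomes by $k\in\mathbb Z_3$.

\begin{proposition}\label{prop:core}
For gates $\Phi_1,\ldots,\Phi_T$ and $F\geq1$, there are Hermitian operators $h_0,h_1,h_2$ on $\mathbb C^{5T+2}\otimes\mathbb C^d$ and a number $\varepsilon_0=1/\poly(T,F)\leq1$ with the following properties.

(i) Each $h_k$ has $O(T)$ nonzero $d\times d$ blocks. Each block is a combination of $I$ and one of the operators $P_i,\sigma_i$. The coefficients are real, of size $O(T^2)$, and efficiently computable from $T$ and $F$ alone.

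(ii) Suppose that $|W_i|_4\leq F$ for all $i$. If a measurement $\Lambda$ has energy $\mathcal E(\Lambda)\equiv d^{-1}\sum_k\Tr\{h_k\Lambda_k\}$ within $\varepsilon_0$ of the minimum, then a specified $d\times d$ block $N$ of a specified $\Lambda_k$ satisfies $\langle W_T,N\rangle\geq\varepsilon_0$.
\end{proposition}

We first express one gate through equations that multiply from one side only. Let $0<\eta<1$ and $D\equiv I-P+\eta P$. Take $d\times d$ matrices $N_0,N_3,N_4$ and $d\times2d$ matrices $N_1=(X,\ X')$ and $N_2=(Y,\ Y')$. Define the residuals
\begin{equation}\label{eq:res}
\begin{aligned}
r_1&\equiv X-N_0, &
r_2&\equiv\begin{pmatrix}D^{-1}N_2-N_1\\ \eta PN_1\end{pmatrix},\\
r_3&\equiv\left(\eta^{-1}[N_3-Y\sigma-\eta Y'(I-\sigma)],\ \ Y-\eta Y'\right),\qquad &
r_4&\equiv N_4-D^{-1}N_3 .
\end{aligned}
\end{equation}
Each $r_t$ involves only $N_{t-1}$ and $N_t$. It multiplies them from the right for odd $t$ and from the left for even $t$, by matrices of norm $O(1/\eta)$.

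\begin{lemma}\label{lem:gate}
(i) For any $N_0$, the choice
\begin{equation}\label{eq:honest}
N_1=(N_0,\ \eta^{-1}(I-P)N_0),\qquad N_2=DN_1,\qquad N_3=D\Phi(N_0),\qquad N_4=\Phi(N_0)
\end{equation}
has $\sum_t|r_t|_2^2\leq2\eta^2|N_0|_2^2$.

(ii) There is a linear map $\Psi$ such that $N_4-\Phi(N_0)=\Psi(r_1,\ldots,r_4)$ for all $N_0,\ldots,N_4$. For arbitrary arguments and every $p\geq1$, it satisfies $|\Psi(r_1,\ldots,r_4)|_p\leq6\sum_t|r_t|_p$.
\end{lemma}

\begin{proof}
Name the $d\times d$ blocks of the residuals by $r_2=\left(\begin{smallmatrix}e&e'\\ f&f'\end{smallmatrix}\right)$ and $r_3=(g,\ g')$. For the choice \eqref{eq:honest}, everything vanishes except $f=g'=\eta PN_0$. This proves (i).

In general $Y=D(X+e)$ and $Y'=D(X'+e')$, so that
\begin{equation}
N_4=r_4+\eta D^{-1}g+(X+e)\sigma+\eta(X'+e')(I-\sigma).
\end{equation}
From $f'=\eta PX'$ and $g'=D[X+e-\eta(X'+e')]$, we obtain
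\begin{equation}
\eta(X'+e')=f'+\eta Pe'+(I-P)(X+e-g').
\end{equation}
Substituting this and $X=N_0+r_1$ gives
\begin{equation}
N_4-\Phi(N_0)=\Phi(r_1+e)+r_4+\eta D^{-1}g+\left[f'+\eta Pe'-(I-P)g'\right](I-\sigma).
\end{equation}
The bound follows from $\|\eta D^{-1}\|\leq1$, $\|I-\sigma\|\leq2$, and $|\Phi(N)|_p\leq2|N|_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Set $\eta=1/(700T)$ and $\kappa=24T\eta^2$. Below, $\theta=1/\poly(T,F)$ is chosen sufficiently small. Concatenating \eqref{eq:res} for the $T$ gates gives variables $N_0,\ldots,N_{4T}$ and residuals $r_1,\ldots,r_{4T}$.

\emph{The Hamiltonians.} Take a direct sum of spaces, called nodes, labeled $t=0,\ldots,4T+1$. Node $t$ has dimension $2d$ if $t\equiv2\pmod4$ and dimension $d$ otherwise, for a total of $(5T+2)d$. Let $E_t$ project onto node $t$. We identify $E_sXE_t$ with the corresponding block of $X$. Place $N_t$ on the link between nodes $t$ and $t+1$, with its rows in the odd node and its columns in the even node. Let $\mathcal N$ be the resulting block matrix and put $\mathcal Z\equiv\mathcal N-\mathcal N^\dagger$.

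For even $t$, the blocks of $\mathcal ZE_t$ are $N_{t-1}$ and $N_t$. For odd $t$, they are $-N_{t-1}^\dagger$ and $-N_t^\dagger$. The one-sided form of \eqref{eq:res} therefore gives fixed matrices $\ell_t=\ell_t(E_{t-1}+E_{t+1})$ with $\|\ell_t\|=O(1/\eta)$ and
\begin{equation}\label{eq:ell}
\ell_t\mathcal ZE_t=\begin{cases}r_t,&t\text{ even},\\ r_t^\dagger,&t\text{ odd}.\end{cases}
\end{equation}
Give node $t$ the color $t\bmod3$, and define
\begin{equation}
\Pi_k\equiv\sum_{t\equiv k}E_t,\qquad S_k\equiv\sum_{t\equiv k}\ell_t^\dagger\ell_t,\qquad
h_k\equiv S_k+\eta^4(I-\Pi_k)-\delta_{k0}\,\kappa\theta\,\mathcal X .
\end{equation}
Here $\mathcal X$ has identity blocks from node 0 to node 1 and back, and vanishes elsewhere. The terms of $S_k$ have disjoint supports, so $\|S_k\|=O(\eta^{-2})$, and $S_k\Pi_k=0$. Property (i) follows from \eqref{eq:res}.

To a measurement $\Lambda$ we associate the following link matrices. If a link joins the odd node $s$ to the even node $s'$, its matrix is $E_s\Lambda_{s'\bmod3}E_{s'}$. Call these $N_t(\Lambda)$, and put $c_i\equiv\langle W_i,N_{4i}(\Lambda)\rangle$. Then
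\begin{equation}\label{eq:energy}
\mathcal E(\Lambda)=Q+\eta^4\mathcal L-2\kappa\theta c_0,\qquad
Q\equiv\frac1d\sum_k\Tr\{S_k\Lambda_k\},\qquad
\mathcal L\equiv\frac1d\sum_k\Tr\{(I-\Pi_k)\Lambda_k\},
\end{equation}
and $Q,\mathcal L\geq0$.

\emph{A measurement with negative energy.} Build $\mathcal Z$ from \eqref{eq:honest}, starting with $N_0=I$. Then $|\mathcal Z|_2^2\leq20T/\eta^2$ and $|\mathcal Z|_4=O(TF/\eta)$. The only neighbor of $t\pm1$ with the color of $t$ is $t$ itself. This is where three colors are needed. It implies that $\ell_t\mathcal Z\Pi_k=\ell_t\mathcal ZE_t$ for $t\equiv k$, and so Lemma~\ref{lem:gate}(i) gives
\begin{equation}
\sum_k|S_k^{1/2}\mathcal Z\Pi_k|_2^2=\sum_t|r_t|_2^2\leq2T\eta^2 .
\end{equation}

Consider $\Lambda_k=U\Pi_kU^\dagger$ with $U=e^{\theta\mathcal Z}$. The spectral theorem gives $|U-I|_2\leq\theta|\mathcal Z|_2$ and $|U-I-\theta\mathcal Z|_2\leq\theta^2|\mathcal Z|_4^2/2$. Consequently,
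\begin{align}
Q&=\sum_k|S_k^{1/2}(U-I)\Pi_k|_2^2\leq4T\eta^2\theta^2+\theta^4\poly(T,F),\\
\mathcal L&=\sum_k|(I-\Pi_k)(U-I)\Pi_k|_2^2\leq20T\theta^2/\eta^2 .
\end{align}
Also $N_0(\Lambda)=E_1(U-I)E_0+E_1(U-I)\Pi_0(U-I)^\dagger E_0$, which gives $c_0\geq\theta-\theta^2\poly(T,F)$. Hence $\mathcal E(\Lambda)\leq-\kappa\theta^2+\theta^3\poly(T,F)$. This is at most $-3\kappa\theta^2/4$ for small enough $\theta$.

\emph{Every low-energy measurement contains the computation.} Now let $\Lambda$ be any measurement within $\kappa\theta^2/4$ of the minimum. Then $\mathcal E(\Lambda)\leq-\kappa\theta^2/2$, so \eqref{eq:energy} implies $c_0\geq\theta/4$ and $Q+\eta^4\mathcal L\leq2\kappa\theta c_0$. Since $\Lambda_0^2\leq\Lambda_0$, we also have $c_0^2\leq|E_1\Lambda_0E_0|_2^2\leq\mathcal L$. It follows that
\begin{equation}\label{eq:QL}
Q\leq8\kappa c_0^2,\qquad \sqrt{\mathcal L}\leq2\kappa\theta/\eta^4 .
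\end{equation}

We estimate the residuals $r_t$ of the matrices $N_t(\Lambda)$. Using $\Lambda_k^2\leq\Lambda_k$ again,
\begin{equation}
\sum_t|\ell_t\Lambda_{t\bmod3}E_t|_2^2\leq Q .
\end{equation}
For even $t$, the matrix inside the norm is exactly $r_t$. For odd $t$ and $s=t\pm1$, let $k$ and $k'$ be the colors of $t$ and $s$, and let $k''$ be the third color. Completeness of the measurement gives
\begin{equation}
-E_s\Lambda_{k'}E_t=E_s\Lambda_kE_t+E_s\Lambda_{k''}E_t .
\end{equation}
The left side is minus the adjoint of the link matrix, as required in \eqref{eq:ell}. The last term is a block of the positive contraction $(I-\Pi_{k''})\Lambda_{k''}(I-\Pi_{k''})$, whose trace is at most $d\mathcal L$. Hence $|E_s\Lambda_{k''}E_t|_{4/3}\leq\mathcal L^{3/4}$. We conclude that $r_t=r_t'+r_t''$, where
\begin{equation}
\sum_t|r_t'|_2^2\leq Q,\qquad |r_t''|_{4/3}=O(\eta^{-1}\mathcal L^{3/4}).
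\end{equation}

Because gates preserve inner products, $c_i-c_{i-1}=\langle W_i,N_{4i}(\Lambda)-\Phi_i(N_{4i-4}(\Lambda))\rangle$. Apply Lemma~\ref{lem:gate}(ii) to the two parts of the residuals separately. H\"older's inequality, with $|W_i|_2=1$ and $|W_i|_4\leq F$, gives
\begin{equation}
|c_T-c_0|\leq6\sqrt{4TQ}+O(TF\eta^{-1}\mathcal L^{3/4}).
\end{equation}
By \eqref{eq:QL}, the first term is at most $12\sqrt{192}\,T\eta c_0\leq c_0/4$. The second is at most $\theta^{3/2}\poly(T,F)$, which is at most $\theta/16\leq c_0/4$ for small enough $\theta$. Thus $c_T\geq c_0/2\geq\theta/8$. Property (ii) holds with $N=N_{4T}(\Lambda)$ and $\varepsilon_0=\min\{\kappa\theta^2/4,\theta/8\}$.
\end{proof}

\section{Hardness for three Gibbs states}\label{app:hard}

We prove Theorem~\ref{th:hard} after three preliminary observations.

\emph{From energy to success probability.} Let $J=5T+2$, and let $B=O(T^3)$, with $B\geq1$, bound the sum of the norms of the blocks of each $h_k$. Take
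\begin{equation}\label{eq:Hk}
H_k=\beta h_k,\qquad \beta=\frac{\varepsilon_0}{4JB^2},\qquad \varepsilon_1=\frac{\beta\varepsilon_0}{18J}.
\end{equation}
Then $\|H_k\|\leq1$ and $3Jd/e\leq Z\leq9Jd$. From $|e^{-x}-1+x|\leq x^2$ on $[-1,1]$, every measurement satisfies
\begin{equation}
\left|ZR(\Lambda)-Jd+\beta d\,\mathcal E(\Lambda)\right|\leq\beta^2B^2Jd .
\end{equation}
An $\varepsilon_1$-optimal measurement therefore has energy within $9J\varepsilon_1/\beta+2\beta B^2J=\varepsilon_0$ of the minimum.

\emph{From a measurement to an inverter.} For a function $\varphi$ on a set of $d$ strings, let $W_\varphi\equiv\sum_u|u\rangle\langle\varphi(u)|$. Then
\begin{equation}\label{eq:coll}
|W_\varphi|_4^4=d^{-1}\,\#\{(u,u'):\varphi(u)=\varphi(u')\}.
\end{equation}
Suppose that $P$ projects onto the strings satisfying some predicate and that $\sigma$ is a self-inverse permutation. Then $\Phi(W_\varphi)=W_{\varphi'}$, where $\varphi'(u)=\sigma\varphi(u)$ if $u$ satisfies the predicate and $\varphi'(u)=\varphi(u)$ otherwise.

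Suppose that $W_T=W_\varphi$ and that a unitary circuit performs a measurement with $\langle W_T,N\rangle\geq\varepsilon_0$, where $N=E_{4T+1}\Lambda_kE_{4T}$. Given a string $v$, prepare $|v\rangle$ in node $4T$. Run the circuit, record whether the outcome is $k$, reverse the circuit, and measure in the computational basis. The branch with outcome $k$ and all work ancillas restored applies $\Lambda_k$. Hence the string $u$ appears with probability at least $|\langle u|N|v\rangle|^2$. For uniform $u$ and $v=\varphi(u)$, we recover $u$ with probability at least
\begin{equation}\label{eq:invert}
\frac1d\sum_u|\langle u|N|\varphi(u)\rangle|^2\geq\langle W_\varphi,N\rangle^2\geq\varepsilon_0^2 .
\end{equation}

\emph{Few collisions along the way.} Let $g:\{0,1\}^n\to\{0,1\}^n$ be random, with $g(y)\oplus g(y')$ uniform whenever $y\neq y'$. For $0\leq i\leq n$, define
\begin{equation}
\psi_i(y)\equiv(g(y)_1,\ldots,g(y)_i,y_{i+1},\ldots,y_n).
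\end{equation}
Each $y$ shares its last $n-i$ bits with $2^i-1$ other strings, and it collides with each of them with probability $2^{-i}$. Thus $\mathbb E|W_{\psi_i}|_4^4\leq2$. By Markov's inequality, with probability at least $1/2$ we have $|W_{\psi_i}|_4^4\leq4(n+1)$ for all $i$. We then call $g$ \emph{good}. In both parts below we take $F^4=8(n+1)$.

\begin{proof}[Proof of Theorem~\ref{th:hard}(a)]
Let $g$ be a uniformly random function, and take $d=2^n$ and $T=n$. Let $P_i$ project onto the strings $y$ with $y_i\neq g(y)_i$, and let $\sigma_i$ flip bit $i$. Then $W_i=W_{\psi_i}$ and $W_T=W_g$. Consider the triples \eqref{eq:Hk} for all $g$, and a receiver of total duration $\mathcal T$ that is $\varepsilon_1$-optimal for all of them. We purify the receiver. By \eqref{eq:invert}, there is then a procedure of duration $2\mathcal T$ that recovers $y$ from $v=g(y)$ with probability at least $\varepsilon_0^2/2$, averaged over $g$ and $y$.

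Let $g'$ be $g$ with its value at $y$ resampled. Then $y$ is uniform and independent of $(g',v)$. The Hamiltonians $H_k'$ built from $g'$ differ from the $H_k$ only through the diagonal projectors $P_i$. Hence $H_k-H_k'$ has norm at most two and is supported on the range of $\Gamma_y\equiv I\otimes|y\rangle\langle y|$.

Fix $(g',v)$ and run the procedure with the $H_k'$. Its state at every time is independent of $y$. For one coupling with initial state $\chi$, put $\chi_s=e^{-is\hat t\otimes H_k'}\chi$. Duhamel's formula gives
\begin{equation}
\big\|(e^{-i\hat t\otimes H_k}-e^{-i\hat t\otimes H_k'})\chi\big\|\leq2\|\hat t\|\int_0^1\|\Gamma_y\chi_s\|\,ds .
\end{equation}
Since $\sum_y\Gamma_y=I$, the root mean square of the right side over $y$ is at most $2\|\hat t\|2^{-n/2}$. The final states for $g$ and $g'$ therefore differ by at most $4\mathcal T2^{-n/2}$ in root mean square. With $g'$, the output equals $y$ with probability at most $2^{-n}$. Hence
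\begin{equation}
\varepsilon_0/\sqrt2\leq(1+4\mathcal T)\,2^{-n/2},
\end{equation}
and so $\mathcal T\geq2^{n/2}/\poly(n)$ for large $n$.

There is a constant $c'\geq2$ such that $\varepsilon_1\geq n^{-c'}$ for large $n$. Given small $\varepsilon$, choose $n=\lfloor\varepsilon^{-1/c'}\rfloor$. Then $\varepsilon\leq\varepsilon_1$, the dimension $(5n+2)2^n$ is at most $2^{1/\varepsilon}$, and the claim holds with $c=1/(2c')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}(b)]
Let $f:\{0,1\}^n\to\{0,1\}^{n'}$ be injective and computable in polynomial time. Choose a uniform binary $n\times n'$ matrix $\mathsf M$ and put $g(y)=\mathsf Mf(y)$. By injectivity, $g(y)\oplus g(y')$ is uniform for $y\neq y'$. Fix a polynomial-size NAND circuit for $g$, whose gates have values $G_1(y),\ldots,G_q(y)$.

The row string is $u=(y,a)$ and the column string is $v=(z,w)$, where $a,w\in\{0,1\}^q$. Initially $v=u$. We update $v$ in two stages.
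\begin{enumerate}
\item For $j=1,\ldots,q$, add $G_j(y)$ to $w_j$ modulo two. Each input of NAND gate $j$ is either a bit of $y$ or an earlier value $G_l(y)=w_l\oplus a_l$.
\item For $i=1,\ldots,n$, add $y_i\oplus w_j\oplus a_j$ to $z_i$, where $G_j(y)=g(y)_i$.
\end{enumerate}
Each update adds at most five monomials of degree at most two to a single bit of $v$, and no monomial contains that bit. Adding one monomial is a gate $\Phi$. Its projector $P$ tests the row bits of the monomial, and $\sigma$ is a NOT, CNOT, or Toffoli gate controlled by its column bits. We obtain $T=\poly(n)$ gates and the final function
\begin{equation}
\varphi(y,a)=(g(y),\ a\oplus G(y)).
\end{equation}

After each complete update, the current function has the form $(\psi_i(y),a\oplus G'(y))$ for some $i$ and some function $G'$. Its normalized collision count \eqref{eq:coll} equals that of $\psi_i$. During an update it differs from such a function in only one output bit. This at most doubles the count, because deleting that bit merges preimage classes in pairs and $(b+b')^2\leq2b^2+2b'^2$. Thus $|W_i|_4\leq F$ throughout when $g$ is good.

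To make the Hamiltonians local, encode $\mathbb C^J$ as the single-excitation subspace of $J$ qubits. Replace each $|s\rangle\langle s'|$ in $h_k$ by the operator that moves an excitation from qubit $s'$ to qubit $s$, or by the number operator of qubit $s$ if $s=s'$. The resulting $\hat h_k$ is 5-local, conserves the excitation number $\hat n$, and has norm at most $B$. With $\varepsilon=\varepsilon_1/3$, set
\begin{equation}
\hat H_k=\beta\hat h_k+\xi(\hat n-1)^2,\qquad \xi=\lceil J+2+\ln(1/\varepsilon)\rceil .
\end{equation}
The sectors with $\hat n\neq1$ contribute at most $3\cdot2^Jd\,e^{1-\xi}\leq\varepsilon Z$ to the partition function. The compression to $\hat n=1$ of an $\varepsilon$-optimal measurement for the $\hat H_k$ is therefore $3\varepsilon$-optimal for \eqref{eq:Hk}. The number of qubits, the norms, and $1/\varepsilon$ are all polynomial in $n$.

Given $f(y)$, the inverter draws $\mathsf M$, writes down the $\hat H_k$, and takes the circuit of the assumed algorithm. It applies the procedure leading to \eqref{eq:invert} to $v=(\mathsf Mf(y),w)$, with $w$ uniform. This string equals $\varphi(y,a)$ for $a=w\oplus G(y)$, and $(y,a)$ is uniform for each fixed $\mathsf M$. Since $g$ is good with probability at least $1/2$, the inverter finds $y$ with probability at least $\varepsilon_0^2/2=1/\poly(n)$.
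\end{proof}

\end{document}
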